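# Worst-case bias of the independence assumption for hierarchies of ordinal variables under Gaussian copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ ordinal criteria with $k$ grades arise by cutting a Gaussian vector with correlation matrix $R$. Let them be merged two at a time by a tree of $k$-grade tables, each criterion entering at most once. We determine the largest error $S_k(R)$, over all thresholds, trees and tables, in the law of the final grade when that law is computed under independence. For fixed $k$, and uniformly over all correlation matrices,
$$S_k(R)=n^{o(1)}\min\{1,N_{\gamma_k}(R)\}.$$
Here $N_\gamma$ is a cut norm taken over systems of disjoint blocks of $R$, and $\gamma_k$ is the amplification exponent of $k$-valued read-once formulas. This constant equals $\log_2(\sqrt5-1)$ for $k=2$ and tends to $1/2$ as $k$ grows; we do not evaluate it for $k\ge3$. For two grades, a common correlation starts to matter at $n^{-0.6115\ldots}$, although the latent law departs from independence already at $1/n$. We also show that $n^{2\gamma_k+o(1)}$ observations of the latent vector are necessary and sufficient, in the minimax sense, to estimate a well-conditioned Gaussian copula to a small fixed accuracy for all hierarchies and all marginals at once.

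*Keywords:* Gaussian copula, ordinal data, hierarchy of decision tables, cut norm, read-once formula, minimax estimation

*Classification:* 62H05, 60E15, 62C20

## 1. INTRODUCTION

Let $Z=(Z_1,\dots,Z_n)$, $n\ge2$, be a centred Gaussian vector with correlation matrix $R$ and law $\mathbb P_R$. Fix $k\ge2$, and cut each $Z_i$ at $k-1$ thresholds to obtain a grade $X_i\in[k]=\{1,\dots,k\}$. As the thresholds vary, the grades take all possible marginal laws while the latent copula stays the same.

A *$k$-hierarchy* is a rooted binary tree whose leaves are distinct criteria and whose inner nodes carry tables $[k]^2\to[k]$. Each inner node applies its table to the grades of its two children. A *$k$-event* is a set of the form $\{\text{the root grade lies in }D\}\subseteq\mathbb R^n$, for some thresholds, some $k$-hierarchy and some $D\subseteq[k]$. With $\mathbf I$ the identity matrix, put
$$d_k(R,R')=\sup_{A\text{ a }k\text{-event}}|\mathbb P_R(A)-\mathbb P_{R'}(A)|,\qquad S_k(R)=d_k(R,\mathbf I).$$

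Such hierarchies are the evaluation models of the DEX method, where the law of the final grade is obtained by passing marginal laws up the tree as if the criteria were independent [18]. The quantity $S_k(R)$ is the worst total variation error of this procedure.

Loginov [12], motivated by these models, posed the problem of a fixed copula with free thresholds and treated a single table $g$. For two criteria with latent correlation $\lambda$, the worst bias is $|\lambda|\rho(g)/(2\pi)$ to first order, where $\rho(g)$ is the largest interaction contrast of $g$. That result cannot be iterated along a tree. Two merged grades need not have a Gaussian copula, and many small correlations may reinforce one another. We ask which correlation patterns a hierarchy can accumulate, and how fast.

The answer involves one index of the copula and one constant of the scale. A *block system* is a set $E=\bigcup_{l=1}^m I_l\times J_l$, where $I_1,J_1,\dots,I_m,J_m$ are pairwise disjoint nonempty subsets of $[n]$. For a symmetric matrix $B$ and $0<\gamma<1$ define
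$$N_\gamma(B)=\max_{E}\ \max_{\epsilon\in\{-1,1\}^n}\ |E|^{\gamma-1}\Big|\sum_{(i,j)\in E}\epsilon_i\epsilon_jB_{ij}\Big|.\tag{1}$$
This is a seminorm that ignores the diagonal. It is related to the cut norm of Frieze and Kannan [6], and it satisfies
$$\max_{i\ne j}|B_{ij}|\le N_\gamma(B)\le N_{\gamma+\delta}(B)\le n^{2\delta}N_\gamma(B).\tag{2}$$

Call $h:\{-1,1\}^d\to\{-1,1\}$ *$k$-computable* if it is a function of the root grade of a $k$-hierarchy whose leaves are arguments of $h$. For independent fair signs $\epsilon_i$ put
$$\beta_k(d)=\max_{h\ k\text{-computable}}\mathbb E\big[h(\epsilon)(\epsilon_1+\dots+\epsilon_d)\big],\qquad \gamma_k=\sup_{d\ge2}\frac{\ln\beta_k(d)}{\ln d}.\tag{3}$$
Thus $\beta_k(d)$ is the largest factor by which a hierarchy can magnify a small common bias of $d$ independent bits. No copula enters this definition.

**Results.** Let $\mu(R)$ be the smallest eigenvalue of $R$, and let $\ell(R)=1+\ln\min\{n,1/\mu(R)\}$. Theorems 3.2 and 4.3 show that for every $k\ge2$ and $0<\delta<1/4$ there are $c,C>0$, depending only on $k$ and $\delta$, such that
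$$c\,\min\{1,N_{\gamma_k-\delta}(R)\}\ \le\ S_k(R)\ \le\ C\,\ell(R)\,N_{\gamma_k+\delta}(R)\tag{4}$$
for every $n$ and every correlation matrix $R$, singular or not. By (2),
$$S_k(R)=n^{o(1)}\min\{1,N_{\gamma_k}(R)\}\quad\text{uniformly in }R.\tag{5}$$
The lower bound needs only monotone tables, provided that the scales of some criteria may be reversed (Remark 4.4).

Theorem 5.1 treats the replacement of independence by an estimated copula. For $\nu$ latent observations and matrices with spectrum in a fixed interval $[1/K,K]$, $K\ge2$, the minimax risk in the distance $d_k$ is $n^{o(1)}\min\{1,n^{\gamma_k}\nu^{-1/2}\}$.

**Relation to earlier bounds.** Devroye, Mehrabian and Reddad [4] proved that the total variation distance between $\mathbb P_R$ and $\mathbb P_{\mathbf I}$ has order $\min\{1,\|R-\mathbf I\|_F\}$. This bounds $S_k(R)$, but it can be too large by a power of $n$ (Section 6).

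The exponent $\gamma_2$ comes from the work of Valiant [20], Boppana [1] and Dubiner and Zwick [5] on independent bits. Loss of information in trees with larger finite alphabets is studied in [8, 10], for testing between two hypotheses.

Closest to our upper bound is the method of Raz and Tal [16] and of Chattopadhyay, Hatami, Lovett and Tal [3]. It bounds the effect of Gaussian dependence by the largest covariance times the $\ell_1$ norm of the second Fourier level. Combined with Tal's estimate for read-once AND–OR formulas [17], it gives the order $n^{2\gamma_2}\max_{i\ne j}|R_{ij}|$ for those formulas. We use the same Gaussian interpolation. The new elements are the index (1), which takes account of the whole matrix, and the proof that one exponent governs both bounds for every $R$ and every $k$.

## 2. THE EXPONENT AND THREE LEMMAS

Constants $c,C>0$ may change from line to line. They depend on $k$ and on the parameters fixed at the start of an argument, never on $n$, the correlation matrices, the thresholds or the hierarchy. For a matrix, $\|\cdot\|_q$ is the entrywise $\ell_q$ norm.

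Extend each $k$-computable function multilinearly to $[-1,1]^d$. Its value at $x$ is then its mean for independent input signs with means $x_i$. Let $\mathcal H_d$ be the convex hull of these extensions. These classes contain $x_1x_2$ and every $ux_1+v$ with $|u|+|v|\le1$. They are closed under permutations of the variables. By multilinearity, they are also closed under composition when the inner functions use disjoint sets of variables. Note that $\beta_k(d)=\max_{f\in\mathcal H_d}\sum_i\partial_if(0)$.

We shall use Valiant's formula $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ [20]. Its acceptance probability is $\vartheta(p)=1-(1-p^2)^2$. The points $0$ and $1$ attract. The only other fixed point in $[0,1]$ is $p_*=(\sqrt5-1)/2$, where $\vartheta'(p_*)=(\sqrt5-1)^2>1$.

Iterate this formula $O(\ln(1/\varepsilon))$ times, with input probabilities $p_*+(x_i-3\varepsilon/2)/8$. For small $\varepsilon>0$ this gives $h\in\mathcal H_L$, where $L\le\varepsilon^{-C_0}$ and $C_0\ge1$ is absolute, such that
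$$h(z,\dots,z)\le-0.999\ \ (z\le\varepsilon),\qquad h(z,\dots,z)\ge0.999\ \ (z\ge2\varepsilon).\tag{6}$$

**Proposition 2.1.** *The sequence $\gamma_k$ is nondecreasing, $\gamma_2=\log_2(\sqrt5-1)$, and*
$$\frac12-\frac1{2\log_2k}\le\gamma_k\le\frac12 .$$

*Proof.* Monotonicity is clear, and $\beta_k(d)\le\sqrt d$ by the Cauchy–Schwarz inequality. The majority of $k$ bits is $k$-computable by counting, so $\beta_k(k)\ge\mathbb E|\epsilon_1+\dots+\epsilon_k|\ge\sqrt{k/2}$.

The value of $\gamma_2$ restates known results. The $D$th iterate of Valiant's formula, with input probabilities $p_*+x_i/8$, gives $\beta_2(4^D)\ge(\sqrt5-1)^{2D}/4$. Conversely, the acceptance probability $a(p)$ of a read-once formula with $d$ leaves and two-input Boolean gates satisfies
$$|a'(p)|\,\mathrm{Ent}(p)\le d^{\log_2(\sqrt5-1)}\,\mathrm{Ent}(a(p)),$$
where $\mathrm{Ent}$ is the binary entropy. See [1] for AND and OR, and [5] for negation and exclusive OR. Take $p=1/2$. ∎

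The first lemma transfers (3) from fair bits to arbitrary independent inputs, by the symmetrisation that is standard for type inequalities.

**Lemma 2.2 (Linear inequality).** *Let $0<1/p<1-\gamma_k$ and $1/p+1/\alpha=1$. Let the leaves of a binary tree carry independent random elements $\xi_i$, and let each inner node carry a $[k]$-valued function of the values at its children. Let $A$ be an event determined by the root, and let $Y_i$ be a centred function of $\xi_i$. Then*
$$\Big|\mathbb E\Big[\mathbf 1_A\sum_iY_i\Big]\Big|\le C\,\mathbb P(A)^{1/p}\Big(\sum_i\mathbb E|Y_i|^\alpha\Big)^{1/\alpha}.$$
*In particular, every $k$-event satisfies*
$$\big\|(\mathbb E_{\mathbf I}[Z_i\mathbf 1_A])_i\big\|_p\le C\,\mathbb P_{\mathbf I}(A)^{1/p}.\tag{7}$$

*Proof.* Let $h$ be $k$-computable and put $\hat h_i=\mathbb E[\epsilon_ih(\epsilon)]$. Choose any $d$ coordinates, condition on the others and change signs. By (3), the sum of $|\hat h_i|$ over the chosen coordinates is at most $d^{\gamma_k}$. Hence the $d$th largest $|\hat h_i|$ is at most $d^{\gamma_k-1}$, and $\|\hat h\|_p\le C$.

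Take independent copies $\xi_i^+,\xi_i^-$ of each $\xi_i$, and let a fair sign $\epsilon_i$ choose which copy is fed to the tree. The unused copies are independent of the used ones, so
$$\mathbb E[\mathbf 1_AY_i]=\mathbb E\big[\mathbf 1_A\,\epsilon_i\,(Y_i(\xi_i^+)-Y_i(\xi_i^-))\big].$$
Given all the copies, $2\cdot\mathbf 1_A-1$ is a $k$-computable function of $\epsilon$. Hölder's and Jensen's inequalities now give the claim without the factor $\mathbb P(A)^{1/p}$.

This suffices if $\pi=\mathbb P(A)>1/2$. If $0<\pi\le1/2$, apply it to the union of $m=\lceil1/\pi\rceil$ independent copies of $A$, which is computed by a tree of the same kind:
$$m(1-\pi)^{m-1}\Big|\mathbb E\Big[\mathbf 1_A\sum_iY_i\Big]\Big|\le Cm^{1/\alpha}\Big(\sum_i\mathbb E|Y_i|^\alpha\Big)^{1/\alpha}.$$
Since $(1-\pi)^{m-1}\ge1/4$, the claim follows. For (7), take $Y_i=a_iZ_i$ and use duality. ∎

**Lemma 2.3 (Blocks of low rank).** *Let $1<q<\infty$ and $1-1/q<\gamma<1$. If a matrix $M$ is supported on a block system and each of its blocks has rank at most $r$, then for every symmetric $B$,*
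$$\Big|\sum_{i,j}B_{ij}M_{ij}\Big|\le C\,r\,\|M\|_q\,N_\gamma(B).$$

*Proof.* By Auerbach's lemma, the column space of each block, with the $\ell_q$ norm, has a basis of unit vectors whose coordinate functionals have norm one. Expanding the columns writes the block as a sum of at most $r$ matrices of rank one, none with a larger $\ell_q$ norm. So we may assume $r=1$ and $\|M\|_q\le1$.

Then $M_{ij}=x_iy_j$ on the block system, with $|x_i|,|y_j|\le1$. Expand $|x_i|$ and $|y_j|$ in binary. For $s,t\ge0$, keep the pairs for which $|x_i|$ has digit one at $2^{-s}$ and $|y_j|$ has digit one at $2^{-t}$. If there are any, they form a block system on which $|M_{ij}|\ge2^{-s-t}$, so there are at most $2^{q(s+t)}$ of them. Therefore
$$\Big|\sum B_{ij}M_{ij}\Big|\le N_\gamma(B)\sum_{s,t\ge0}2^{-(s+t)}\,2^{q(1-\gamma)(s+t)}.$$
The series converges because $q(1-\gamma)<1$. ∎

The third lemma shows that a mixture of hierarchies can reproduce a sum at every point of a suitable region. Because the statement is pointwise, it will apply to dependent inputs. The estimate of symmetric polynomials in its proof is of the kind used in [7]. The extraction of the linear part follows Pisier's treatment of the Rademacher projection [14].

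**Lemma 2.4 (Linearisation).** *Let $0<\gamma<\gamma_k$ and let $r\ge2$ be an integer. There are $c_0\in(0,1]$ and $C$ such that for every $d\ge1$ some $f_d\in\mathcal H_d$ satisfies*
$$\Big|f_d(x)-c_0\,d^{\gamma-1}\sum_ix_i\Big|\le C\rho^r$$
*for all $\rho>0$ and all $x\in[-1,1]^d$ with $\|x\|_\infty\le\rho$ and $d^{\gamma-1}|\sum_ix_i|\le\rho$.*

*Proof.* Choose $b\ge2$ with $\beta_k(b)\ge\Lambda:=b^\gamma$. Take the odd part of a maximiser and scale it down. This gives $g\in\mathcal H_b$ for which $\theta(z)=g(z,\dots,z)$ has $\theta(0)=0$ and $\theta'(0)=\Lambda>1$.

Compose $g$ with itself to depth $D=\lfloor\log_bd\rfloor$, and average over the permutations of $d$ variables. The result $\psi\in\mathcal H_d$ has the form
$$\psi(x)=\sum_{j=1}^da_j\binom dj^{-1}e_j(x),\qquad\sum_ja_jz^j=\theta^{\circ D}(z),$$
where $e_j$ is the $j$th elementary symmetric polynomial. In particular $d^\gamma/\Lambda\le a_1=\Lambda^D\le d^\gamma$. Put $m_j=\min\{d^\gamma,\sqrt{d/j}\}$.

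*Coefficients.* For complex $|z|\le1$ we have $|\theta(z)|\le\Lambda|z|e^{C|z|}$. Let $|z|\le c\Lambda^{-D}$ with $c$ small. Induction gives $|\theta^{\circ i}(z)|\le2c\Lambda^{i-D}$ for $i\le D$, since the product of the exponential factors stays below $2$. Cauchy's estimate yields $|a_j|\le(Cd^\gamma)^j$. Parseval's identity on $\{-1,1\}^d$ yields $a_j^2\le\binom dj\le(ed/j)^j$. Hence $|a_j|\le(Cm_j)^j$.

*Symmetric polynomials.* From $|1+zx_i|^2\le\exp(2x_i\operatorname{Re}z+|z|^2x_i^2)$ we obtain
$$\Big|\prod_i(1+zx_i)\Big|\le\exp\big(|z|\rho d^{1-\gamma}+|z|^2\rho^2d/2\big).$$
On the circle $|z|=jm_j/(\rho d)$ the right side is at most $e^{3j/2}$. Cauchy's estimate and $\binom dj\ge(d/j)^j$ give $\binom dj^{-1}|e_j(x)|\le(e^{3/2}\rho/m_j)^j$. So the term of degree $j$ in $\psi(x)$ is at most $(C\rho)^j$ in absolute value.

*Linear part.* Solve the Vandermonde system $\sum_{i=1}^rw_i(i/r)^j=\mathbf 1\{j=1\}$, $1\le j\le r$, and put $w=\sum|w_i|\ge1$. The function
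$$f_d(x)=\frac{d^\gamma}{\Lambda a_1w}\sum_{i=1}^rw_i\,\psi(ix/r)$$
belongs to $\mathcal H_d$. It has the required linear part, with $c_0=1/(\Lambda w)$, and no terms of degrees $2,\dots,r$. If $C\rho\le1/2$, the remaining terms are bounded by a geometric series. For larger $\rho$ the claim follows from $|f_d|\le1$. ∎

## 3. AN UPPER BOUND FOR EVERY GAUSSIAN COPULA

For a $k$-event $A$ and $i\ne j$ put $H_{ij}(A)=\mathbb E_{\mathbf I}[Z_iZ_j\mathbf 1_A]$. This is the derivative of $\mathbb P_R(A)$ with respect to $R_{ij}$ at independence. We decompose $H$ into block systems by repeatedly halving the tree, as in Brent's method for arithmetic expressions [2].

**Proposition 3.1.** *Let $0<\delta<1/4$. For every $k$-event $A$ and every symmetric $B$,*
$$\Big|\sum_{i<j}B_{ij}H_{ij}(A)\Big|\le C\,N_{\gamma_k+\delta}(B).$$

*Proof.* Choose $p<q$ with $\gamma_k<1-1/p<1-1/q<\gamma_k+\delta$, and let $\alpha$ be conjugate to $p$. All probabilities refer to independence. Unused criteria have $H_{ij}=0$ and can be ignored. Give leaf $i$ the weight $1/n+\sum_{j\ne i}H_{ij}^2$. By Bessel's inequality the total weight is at most $3$.

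*Pieces.* Let $L_v$ be the set of leaves below the node $v$. A *piece* is a set $L_v$, or a set $L_v\setminus L_u$ with $u$ strictly below $v$. Its output is the grade at $v$. Its input is the grade at $u$ in the second case, and a dummy constant in the first. The event $A_P^{xy}$ that a piece $P$ turns input $x$ into output $y$ is a $k$-event in the criteria of $P$.

A piece with at least two leaves can be split into at most five pieces, each of which is a single leaf or has at most half of the original weight. The split has two steps.

1. For $L_v\setminus L_u$, list the subtrees hanging from the path between $v$ and $u$. Choose one, with root $b$, such that those above it and those below it each have at most half of the weight in total. These two groups and $L_b$ are pieces. For $L_v$, simply put $b=v$.
2. If $L_b$ has more than half of the original weight, let $b'$ be the lowest node of its subtree with this property. Replace $L_b$ by $L_b\setminus L_{b'}$ and the two subtrees below $b'$. If $b'$ is a leaf, keep that leaf in place of the two subtrees.

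Empty sets are dropped. The new pieces are joined to one another directly or through tables of the original tree.

Start with the whole tree at stage $0$, and at each stage split every piece that is not a single leaf. Each pair of leaves is separated exactly once. Number the parts of each piece from $1$ to at most $5$. The pairs separated in passing from stage $s$ to stage $s+1$ then form at most ten block systems, one for each pair of numbers.

Fix one of these systems, $E=\bigcup_lI_l\times J_l$, where $I_l$ and $J_l$ are parts of the stage-$s$ piece $P_l$. The weight of $P_l$ is at most $3\cdot2^{-s}$, so
$$|H_{ij}|\le2\cdot2^{-s/2}\quad\text{on }E.\tag{8}$$
Fixing the input and output of $I_l$ writes $A$ as a disjoint union of at most $k^2$ events $A_{I_l}^{xy}\cap A'$, with $A'$ depending only on criteria outside $I_l$. Hence each block of $H$ on $E$ has rank at most $k^2$.

We claim that
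$$\|H\mathbf 1_E\|_p\le C.\tag{9}$$
By duality it suffices to bound $\sum_EM_{ij}H_{ij}$ by $C\|M\|_\alpha$, for $M$ supported on $E$ with blocks $M_l$.

*Inside one piece.* Put
$$\pi_l(x,y)=\mathbb P(A_{P_l}^{xy}),\qquad D_l(x,y)=\mathbb E\Big[\mathbf 1_{A_{P_l}^{xy}}\sum_{I_l\times J_l}M_{ij}Z_iZ_j\Big].$$
Note that $\sum_yD_l(x,y)=0$.

Fixing the outputs of the parts of $P_l$ splits $A_{P_l}^{xy}$ into at most $k^5$ events $A_1\cap A_2\cap A_3$. Here $A_1$ and $A_2$ are $k$-events in $I_l$ and $J_l$, and $A_3$ depends on the other parts. The contribution of such an event to $D_l(x,y)$ is
$$\mathbb P(A_3)\sum_{I_l\times J_l}M_{ij}\,\mathbb E[Z_i\mathbf 1_{A_1}]\,\mathbb E[Z_j\mathbf 1_{A_2}].$$
By Hölder's inequality and (7), its absolute value is at most $C\|M_l\|_\alpha\mathbb P(A_1\cap A_2\cap A_3)^{1/p}$. Thus
$$|D_l(x,y)|\le C\|M_l\|_\alpha\,\pi_l(x,y)^{1/p}.\tag{10}$$

*Across pieces.* Replace every stage-$s$ piece $P$ by a random map $\xi_P$ with $\mathbb P(\xi_P(x)=y)=\mathbb P(A_P^{xy})$, taking all values of all maps independent. The resulting event $\tilde A$ is computed by a tree with leaves $\xi_P$. Its inner nodes are original tables or evaluations $(x,\xi_P)\mapsto\xi_P(x)$, so Lemma 2.2 applies to it. Define
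$$Y_l=\sum_x\frac{D_l(x,\xi_{P_l}(x))}{\pi_l(x,\xi_{P_l}(x))}.$$
The summands are independent and centred, so $\mathbb E[Y_l\mathbf 1\{\xi_{P_l}(x)=y\}]=D_l(x,y)$. By (10) and $\alpha/p=\alpha-1$, we have $\mathbb E|Y_l|^\alpha\le C\|M_l\|_\alpha^\alpha$.

Let $w_l(x,y)$ be the probability that $P_l$ receives input $x$ and that output $y$ would lead to $A$. Every piece is evaluated once, at an argument independent of it. Hence $w_l$ is unchanged by the replacement, and
$$\sum_EM_{ij}H_{ij}=\sum_l\sum_{x,y}D_l(x,y)\,w_l(x,y)=\mathbb E\Big[\mathbf 1_{\tilde A}\sum_lY_l\Big].$$
Lemma 2.2 bounds this by $C\|M\|_\alpha$, which proves (9).

*Summation.* By (8) and (9), $\|H\mathbf 1_E\|_q\le C2^{-s(1-p/q)/2}$. Apply Lemma 2.3 to each of the block systems and sum over $s$. ∎

**Theorem 3.2.** *Let $0<\delta<1/4$. Every correlation matrix $R$ satisfies*
$$S_k(R)\le C\,\ell(R)\,N_{\gamma_k+\delta}(R).$$
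*Moreover, if $R$ and $R'$ are correlation matrices with $\mu(R),\mu(R')\ge1/K$, then*
$$d_k(R,R')\le C\,K\,N_{\gamma_k+\delta}(R-R').\tag{11}$$
*The constant $C$ depends only on $k$ and $\delta$.*

*Proof.* Put $R_t=(1-t)R'+tR$ and $\mu_t=(1-t)\mu(R')+t\mu(R)$, and suppose $\mu_t>0$. A vector with law $\mathbb P_{R_t}$ can be written as $W+\sqrt{\mu_t}\,Z'$, where $Z'$ is standard Gaussian and independent of $W$. For a $k$-event $A$, the set $A_W=\{z:W+\sqrt{\mu_t}\,z\in A\}$ is again a $k$-event, with other thresholds.

Plackett's identity [15] says that the derivative of the Gaussian density in the covariance of $Z_i$ and $Z_j$ equals its mixed derivative in $z_i$ and $z_j$. It gives
$$\frac d{dt}\mathbb P_{R_t}(A)=\frac1{\mu_t}\,\mathbb E\sum_{i<j}(R-R')_{ij}H_{ij}(A_W).$$
By Proposition 3.1, the absolute value is at most $C\mu_t^{-1}N_{\gamma_k+\delta}(R-R')$. This proves (11).

For $R'=\mathbf I$ we have $\int_0^1dt/\mu_t\le1+\ln(1/\mu(R))$, which proves the first claim when $\mu(R)\ge1/n$.

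If $\mu(R)<1/n$, then $\max_{i\ne j}|R_{ij}|\ge1/n$ by Gershgorin's theorem. Integration up to $t=1-n^{-4}$ contributes at most $CN_{\gamma_k+\delta}(R)\ln n$. For the rest, couple $Z\sim\mathbb P_R$ with $\sqrt t\,Z+\sqrt{1-t}\,Z'$. A given threshold separates the two $i$th coordinates with probability at most $C\sqrt{1-t}$. So the two vectors of grades differ with probability at most $Ck/n\le CkN_{\gamma_k+\delta}(R)$. ∎

## 4. THE MATCHING LOWER BOUND

Fix $0<\gamma<\gamma_k$ and $0<\eta<1$. Put $p=1/(1-\gamma)<2$ and $R_s=(1-s)\mathbf I+sR$. Write $R[U]$ for the principal submatrix on $U\subseteq[n]$.

Let $\chi(y)=\max\{-1,\min\{1,y\}\}$. Call a function *admissible* if it has the form
$$F(z)=f(\chi(s_1z_1),\dots,\chi(s_nz_n)),\qquad f\in\mathcal H_n,\ s_i>0.$$
Since $\chi(y)=\mathbb E\operatorname{sgn}(y-u)$ for $u$ uniform on $[-1,1]$, such a function is a mixture of functions $2\cdot\mathbf 1_A-1$ with $A$ a $k$-event. Therefore
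$$|\mathbb E_RF-\mathbb E_{\mathbf I}F|\le2S_k(R).\tag{12}$$

Define
$$\omega(U)=\max\{(x^\top Rx)^{1/2}:\ \|x\|_p\le1,\ \operatorname{supp}x\subseteq U\}.$$
This set function is monotone and subadditive, and it equals $1$ on singletons. The off-diagonal part of $x^\top Rx$ is four times the mean of $\sum_{i\in I,\,j\notin I}x_ix_jR_{ij}$ over a uniformly random set $I$. Lemma 2.3 and (2), together with $\|x\|_2\le\|x\|_p$, thus give for $|U|\ge2$
$$\omega(U)^2\le1+Cn^\eta N_\gamma(R[U]).\tag{13}$$

Call a block system *regular* if all its blocks have the same dimensions $a\times b$. Splitting each $I_l$ and $J_l$ according to the binary expansion of its size partitions any block system into at most $(1+\log_2n)^2$ regular ones, with $a$ and $b$ powers of two.

We also use Gaussian hypercontractivity [9, Chapter 5]: a polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for $q\ge2$.

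**Lemma 4.1 (Imitating a quadratic form).** *Let $U\subseteq[n]$ with $|U|\ge2$, and put $N=N_\gamma(R[U])$. There are an admissible $F$ and a quadratic form $Q$, both depending only on the criteria in $U$, such that*
$$\mathbb E_{\mathbf I}Q=0,\qquad\mathbb E_RQ\ge cn^{-4\eta}\min\{1,N\},$$
$$\|F-Q\|_{L^2(\mathbb P_{R_s})}\le Cn^{-10}\qquad(0\le s\le1).$$

*Proof.* Take a block system in $U$ that attains $N$, with signs $\epsilon_i$ making the sum in (1) nonnegative. Choose its regular subsystem with the largest sum, say with $m$ blocks of dimensions $a\times b$. Put
$$V_l=a^{\gamma-1}\sum_{i\in I_l}\epsilon_iZ_i,\qquad W_l=b^{\gamma-1}\sum_{j\in J_l}\epsilon_jZ_j,\qquad T=m^{\gamma-1}\sum_{l=1}^mV_lW_l.$$
Then $\mathbb E_{R_s}T=s\,\mathbb E_RT$ and $cn^{-\eta}N\le\mathbb E_RT\le N$.

*Moments.* Write $\omega=\omega(U)$. The forms $V_l,W_l$ have disjointly supported coefficient vectors of $\ell_p$ norm one. Under every $R_s$, a linear form in the criteria of $U$ with coefficients of $\ell_p$ norm at most one has variance at most $\omega^2$.

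By duality, each row of each of the matrices $(\mathbb EV_lV_{l'})$, $(\mathbb EV_lW_{l'})$, $(\mathbb EW_lV_{l'})$ and $(\mathbb EW_lW_{l'})$ has $\ell_{1/\gamma}$ norm at most $\omega^2$. Its $\ell_2$ norm is then at most $m^{1/2-\gamma}\omega^2$. Wick's formula and the Cauchy–Schwarz inequality give
$$\operatorname{Var}T=m^{2\gamma-2}\sum_{l,l'}\big(\mathbb EV_lV_{l'}\,\mathbb EW_lW_{l'}+\mathbb EV_lW_{l'}\,\mathbb EW_lV_{l'}\big)\le2\omega^4.$$

Put $t=1/(1+N+\omega^2)$ and $\rho=n^{-\eta}$. The variables $\sqrt tZ_i$, $\sqrt tV_l$, $\sqrt tW_l$ and $tT$ all have $L^2$ norm at most $2$. Let $G$ be the event that all of them are at most $\rho^{-1/2}$ in absolute value. Hypercontractivity and Markov's inequality give $\mathbb P_{R_s}(G^c)\le Cn^{-40}$.

*Construction.* Take the functions of Lemma 2.4 with $r\ge22/\eta$. Put $x_i=\epsilon_i\chi(\rho\sqrt t\,Z_i)$ and
$$y_l=f_a(x_{I_l})\,f_b(x_{J_l}),\qquad F=f_m(y_1,\dots,y_m),\qquad Q=c_0^3\rho^2t\,T.$$
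The function $F$ is admissible. On $G$, Lemma 2.4 with parameter $\rho^{1/2}$ gives
$$y_l=c_0^2\rho^2t\,V_lW_l+O(n^{-11}).$$
Thus $\|y\|_\infty$ and $m^{\gamma-1}|\sum_ly_l|$ are at most $C\rho$ on $G$. A second application of the lemma gives $F=Q+O(n^{-10})$ there.

On $G^c$ we use $\|(F-Q)\mathbf 1_{G^c}\|_{L^2}\le\|F-Q\|_{L^4}\,\mathbb P_{R_s}(G^c)^{1/4}\le Cn^{-10}$. Finally, $t\ge cn^{-\eta}/(1+N)$ by (13), which gives the bound on $\mathbb E_RQ$. ∎

Lemma 4.1 loses a small power of $n$. To obtain a bias of constant order, we apply it on many disjoint sets of criteria. These sets exist because $R$ is positive semidefinite.

**Lemma 4.2 (Disjoint groups).** *Let $m\ge1$ be an integer with $N_\gamma(R)\ge10m^3$. Then there are disjoint sets $U_1,\dots,U_m$ with $N_\gamma(R[U_j])\ge cn^{-\eta}$ for every $j$.*

*Proof.* Suppose first that $\omega([n])\ge3m$. Collect criteria one at a time, closing a group as soon as its value of $\omega$ reaches $2$. Each closed group has $\omega<3$, and the remainder has $\omega<2$. By subadditivity there are at least $m$ closed groups, and (13) gives the claim for each.

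Now suppose that $\omega([n])<3m$, and let $E,\epsilon$ attain $N_\gamma(R)$. The numbers
$$|E|^{\gamma-1}\Big|\sum_{I_l\times J_l}\epsilon_i\epsilon_jR_{ij}\Big|$$
are each at most $\omega([n])^2<9m^2$, and their sum is at least $10m^3$. Collect blocks one at a time, closing a group when these numbers add up to at least $1$. Each closed group has sum below $10m^2$, so there are at least $m$ of them. Adjusting the signs block by block shows that the criteria $U$ of a closed group satisfy $N_\gamma(R[U])\ge1$. ∎

**Theorem 4.3.** *Let $0<\delta<1/4$. Every correlation matrix $R$ satisfies*
$$S_k(R)\ge c\,\min\{1,N_{\gamma_k-\delta}(R)\},$$
*where $c>0$ depends only on $k$ and $\delta$.*

*Proof.* Take $\gamma=\gamma_k-\delta/2$ and $\eta=\delta/(120C_0)$, with $C_0$ as in (6). Let $E$ attain $N_0=N_{\gamma_k-\delta}(R)$. Discard the criteria that do not occur in $E$, which cannot increase $S_k$. Then $n\le2|E|$, and so
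$$N:=N_\gamma(R)\ge(n/2)^{\delta/2}N_0.\tag{14}$$
Cutting two criteria at their medians gives $S_k(R)\ge\arcsin|R_{ij}|/(2\pi)$, as in [12]. This settles bounded $n$, so we assume that $n$ is large.

*A bound for every $N$.* Apply Lemma 4.1 with $U=[n]$. We claim that
$$|\mathbb E_R(F-Q)-\mathbb E_{\mathbf I}(F-Q)|\le Cn^{-9}\min\{1,N\}.$$
This is immediate if $N\ge1/(2n)$. Otherwise $\|R-\mathbf I\|_F\le nN<1/2$. The derivative in $s$ of the log-density of $\mathbb P_{R_s}$ then has $L^2$ norm
$$2^{-1/2}\|R_s^{-1/2}(R-\mathbf I)R_s^{-1/2}\|_F\le2nN,$$
and the claim follows from the Cauchy–Schwarz inequality by integrating over $s$. With (12) we obtain
$$S_k(R)\ge cn^{-4\eta}\min\{1,N\}.$$
If $N\le n^{55C_0\eta}$, the right side is at least $cn^{-59C_0\eta}N$. By (14) this is at least $cN_0$.

*Large $N$.* Let $N>n^{55C_0\eta}$. Put $\varepsilon=n^{-6\eta}$ and $m=\lceil\varepsilon^{-3C_0}\rceil$, so that $N\ge10m^3$. Apply Lemma 4.1 to each group of Lemma 4.2. This gives functions $F_j$ and forms $Q_j$; let $\bar F$ and $\bar Q$ be their averages over $j\le m$.

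We have $\mathbb E_R\bar Q\ge cn^{-5\eta}\ge6\varepsilon$. Since $\|\bar Q\|_{L^4}\le3\|\bar Q\|_{L^2}$, the Paley–Zygmund inequality gives $\mathbb P_R(|\bar Q|\ge3\varepsilon)\ge1/144$. Also $\|\bar F-\bar Q\|_{L^2}\le Cn^{-10}=o(\varepsilon)$. After changing the signs of all $F_j$ if necessary, we get
$$\mathbb P_R(\bar F\ge2\varepsilon)\ge1/300.$$

Under $\mathbb P_{\mathbf I}$ the $F_j$ are independent, so $\bar F$ has mean $O(n^{-10})$ and variance at most $1/m\le\varepsilon^3$. Hence $\mathbb P_{\mathbf I}(\bar F>\varepsilon)=o(1)$.

Take $h\in\mathcal H_L$ from (6). Let $\tilde h\in\mathcal H_m$ be its average over all ordered choices of $L$ distinct variables out of $m$. Sampling with replacement would give $h(\bar y,\dots,\bar y)$, where $\bar y$ is the mean of the arguments. So
$$|\tilde h(y)-h(\bar y,\dots,\bar y)|\le L^2/m=o(1).$$
The function $F^*=\tilde h(F_1,\dots,F_m)$ is admissible because the groups are disjoint. By (6),
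$$\mathbb E_RF^*\ge-1+\frac{1.999}{300}-o(1),\qquad\mathbb E_{\mathbf I}F^*\le-0.999+o(1).$$
Now (12) gives $S_k(R)\ge1/400$. ∎

**Remark 4.4 (Monotone tables).** Theorem 4.3 remains true if all tables must be nondecreasing in both arguments, provided that the scale of any criterion may be reversed.

First, $\beta_k(d)$ is attained by monotone tables. For a node $v$ with grade $X_v$, put $s_v=\mathbb E[\sum_{i\in L_v}\epsilon_i\mid X_v]$. If $v$ has children $a,b$ and all other tables are fixed, the objective in (3) has the form $\mathbb E[\phi(X_v)(s_a+s_b)+\zeta(X_v)]$. Relabel the grades at $v$ so that $\phi$ is nondecreasing, and let $X_v$ be the largest maximiser of $\phi(x)(s_a+s_b)+\zeta(x)$. The objective does not decrease. The grade $X_v$ is now nondecreasing in $s_a+s_b$, and $s_v$ is nondecreasing in $X_v$. Working upwards from the leaves makes every table monotone.

Second, monotone hierarchies with reversible input scales are closed under negation and composition. The only other gate in our construction is the product defining $y_l$. It can be replaced by
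$$\frac{x_1x_2}2=\frac14\sum_{u,v=\pm1}uv\min\{ux_1,vx_2\},\qquad x_1,x_2\in\{-1,1\},$$
which changes only the constants.

## 5. AN ESTIMATED COPULA

Instead of assuming independence, one may borrow the copula from a reference sample, as Loginov [13] does for two criteria. We determine how large that sample must be for $n$ criteria.

Fix $K\ge2$, and let $\mathcal R_K$ be the set of correlation matrices with spectrum in $[1/K,K]$. Let $\hat R$ range over correlation matrices computed from $\nu$ independent observations of $Z\sim\mathbb P_R$.

**Theorem 5.1.** *For $0<\delta<1/4$ there are $c,C>0$, depending only on $k,\delta,K$, such that for all $n\ge2$ and $\nu\ge1$,*
$$c\min\Big\{1,\frac{n^{\gamma_k-\delta}}{\sqrt\nu}\Big\}\le\inf_{\hat R}\sup_{R\in\mathcal R_K}\mathbb E\,d_k(\hat R,R)\le C\,\frac{n^{\gamma_k+\delta}}{\sqrt\nu}.$$

*Proof.* *Upper bound.* Write $\gamma=\gamma_k$. We may assume $\nu\ge n^{2\gamma}$. Let $\hat\Sigma$ be the matrix of sample second moments, and let $\hat R$ minimise $N_\gamma(\hat R-\hat\Sigma)$ over $\mathcal R_K$. Then $N_\gamma(\hat R-R)\le2N_\gamma(\hat\Sigma-R)$. By (2) and (11), applied with $\delta/3$, it suffices to prove
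$$\mathbb EN_\gamma(\hat\Sigma-R)\le C(\ln n)^3\big(n^\gamma\nu^{-1/2}+n^{2\gamma}\nu^{-1}\big).\tag{15}$$

We decouple as in [11]. By Jensen's inequality we may replace $R$ on the left by an independent copy of $\hat\Sigma$. A rotation shows that the difference then has the law of $\nu^{-1}\sum_{s\le\nu}(V^sW^{s\top}+W^sV^{s\top})$, where all $V^s,W^s$ are independent with law $\mathbb P_R$. The two terms are treated alike.

Fix $a\le b$ and consider regular systems with $m$ blocks of dimensions $a\times b$. Put
$$\Xi_a=\max_{|I|=a,\ \epsilon}\ \frac1\nu\sum_s\Big(\sum_{i\in I}\epsilon_iV_i^s\Big)^2.$$
This is a maximum of at most $(2n)^a$ variables, each bounded by $Ka/\nu$ times a chi-square variable with $\nu$ degrees of freedom. Hence $\mathbb E\Xi_a\le Ca(1+a\nu^{-1}\ln n)$.

Given the $V^s$, the sum $\nu^{-1}\sum_s\sum_E\epsilon_i\epsilon_jV_i^sW_j^s$ is centred Gaussian with variance at most $Kmb\,\Xi_a/\nu$. There are at most $(2n)^{2mb}$ such sums for each $m$. Divide each by $|E|=mab$, and take a union bound over all of them and all $m$. The conditional expectation of the largest absolute value is at most $Ca^{-1}(\Xi_a\nu^{-1}\ln n)^{1/2}$.

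Since $|E|\le na$, the systems with these dimensions contribute at most
$$C(na)^\gamma\Big(\sqrt{\frac{\ln n}{a\nu}}+\frac{\ln n}\nu\Big)$$
to the expectation in (15). Use $\gamma\le1/2$ and $1\le a\le n$, and sum over powers of two $a,b$. This gives (15).

*Lower bound.* Now put $\gamma=\gamma_k-\delta$, $m=\lfloor n/2\rfloor$ and $\lambda=c_1\min\{m^{-\gamma},\nu^{-1/2}\}$, with $c_1$ small. For $\tau\in\{-1,1\}^m$, let $R_\tau\in\mathcal R_K$ have correlation $\tau_l\lambda$ between criteria $2l-1$ and $2l$, and no other correlations.

Suppose that $\tau$ and $\tau'$ differ in $d\ge1$ places. In these places the signs $\tau_l\operatorname{sgn}(Z_{2l-1}Z_{2l})$ are independent. Their mean is $z=(2/\pi)\arcsin\lambda$ under $R_\tau$ and $-z$ under $R_{\tau'}$. Feed them to the function $f_d$ of Lemma 2.4, with $r=2$ and $\rho=d^\gamma z$. For small $c_1$ this gives
$$d_k(R_\tau,R_{\tau'})\ge c\lambda d^\gamma\ge c\lambda m^{\gamma-1}d.$$

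If $d=1$, the Kullback–Leibler divergence between the laws of the two samples is $2\nu\lambda^2/(1-\lambda^2)\le1/2$. Their total variation distance is then at most $1/2$. By Assouad's lemma [19, Section 2.7], every estimator of $\tau$ makes on average at least $m/4$ errors for some $\tau$.

Apply this to the $\hat\tau$ for which $R_{\hat\tau}$ is closest to $\hat R$ in $d_k$. The triangle inequality shows that $\hat R$ has maximal risk at least $c\lambda m^\gamma$. ∎

## 6. EXAMPLES

**Example 6.1 (A common trial effect).** If $|R_{ij}|\le\lambda$ for $i\ne j$, then $N_\gamma(R)\le\lambda\lfloor n^2/4\rfloor^\gamma$. Equality holds when all correlations equal $\lambda$. In that case, for any fixed $\delta>0$, (4) shows that $S_k(R)\to0$ if $\lambda\le n^{-2\gamma_k-\delta}$, and that $S_k(R)$ stays away from zero if $\lambda\ge n^{-2\gamma_k+\delta}$.

For two grades the critical exponent is $2\gamma_2=0.6115\ldots$. Three grades are strictly more sensitive: the majority of three bits gives $\beta_3(3)\ge3/2$, so $2\gamma_3>0.738$.

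**Example 6.2 (Slowly decaying correlations).** Let $R_{ij}=\lambda(1+|i-j|)^{-\theta}$ for $i\ne j$, with $0<\lambda\le1$ and fixed $0<\theta<1$. A block system has at most $n$ pairs at each distance, so its average entry is at most $C\lambda\min\{1,(n/|E|)^\theta\}$. This order is attained by a matching of neighbours, and by the single block formed by the two halves of $[n]$. Therefore
$$S_k(R)=n^{o(1)}\min\big\{1,\ \lambda\max\{n^{\gamma_k},n^{2\gamma_k-\theta}\}\big\}.$$
Distant correlations change the exponent exactly when $\theta<\gamma_k$.

**Example 6.3 (Correlations without structure).** Let $R_{ij}=\pm\lambda$ with independent fair signs for $i<j$, and let $\lambda=1/(3\sqrt n)$. The symmetric sign matrix has norm $(2+o(1))\sqrt n$ with probability tending to one, and then $R$ is a correlation matrix.

There are at most $(2n+2)^n$ pairs $(E,\epsilon)$. By Hoeffding's inequality, with probability tending to one all the sums in (1) are at most $\lambda\min\{|E|,C\sqrt{|E|\,n\ln n}\}$ in absolute value. A single row gives a lower bound, so for $\gamma\le1/2$,
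$$\lambda(n-1)^\gamma\le N_\gamma(R)\le C\lambda(n\ln n)^\gamma.$$
Hence $S_2(R)=n^{-0.1942\ldots+o(1)}$, although $\|R-\mathbf I\|_F$ is about $\sqrt n/3$. If the same correlations were all positive, Example 6.1 would give a bias of constant order.

## 7. DISCUSSION

**Why disjoint blocks appear.** A subtree communicates with the rest of the hierarchy through one grade. The interaction between two parts of the tree therefore has bounded rank, and the interactions at one stage of the halving involve disjoint sets of criteria. These are the two constraints in (1). The Frobenius norm imposes neither, which explains the gap in Example 6.3.

**Scope of the guarantee.** The supremum in $S_k(R)$ includes the tree and the tables, whereas [12] keeps the table fixed. The upper bound thus covers every design in which each criterion is used at most once, and a particular design may be much less sensitive. The constants are not optimised, so the results describe growth with the number of criteria and are not numerical guarantees for small trees.

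**What is not settled here.** We have not evaluated $\gamma_k$ for $k\ge3$. By (5), this is the only quantity still needed to give the order of the bias, up to $n^{o(1)}$, for all Gaussian copulas, and every finite hierarchy supplies a lower bound for it through (3). We also do not know whether the factor $\ell(R)$ or the margin $\delta$ can be removed from (4).
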